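# Learned shortcuts can make the returns to exploration arbitrarily rugged

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A forager that explores more should find hidden food sooner. But a forager that learns also finds shorter ways home, and these redirect its later search. Which relations between exploration and discovery can a landscape impose on a learner? We study the ε-greedy temporal-difference forager of Wolfe and Plotkin, moved from a line to a finite graph with the same two rewards. On trees, and at rates below 1/2, the odds of discovery increase with the rate, up to a factor independent of the landscape. Loops destroy this order. Near any rate in (0, 1/2), any finite union of intervals is asymptotically the set of successful rates in a sequence of square-lattice mazes. If degrees are unbounded, the hazard of discovery can approximate any nonnegative, continuous, compactly supported function of the rate and of rescaled time. Finally, we determine the finite symmetric games that two foragers can be made to play. Up to approximation, scaling and opponent-dependent terms, they are exactly the stable potential games. The conjecture that the behavior found on the line extends to other graphs is therefore false in general. It remains open for lattices without obstacles.

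---

Animals learn about their surroundings while they search them. An excursion that finds no food may still reveal a shorter way back to a known resource. That knowledge changes the route of later return trips, and with it the places from which the next search can begin. A tendency to explore therefore governs both how far an animal wanders and how quickly its routes are redrawn.

Wolfe and Plotkin (2026) studied fixed exploration rates in a minimal spatial model. A temporal-difference (TD) learner starts at a small reward at one end of a line, unaware of a larger reward at the other. In their computations a lone forager's reward curve typically has two peaks, one at zero and one at an intermediate rate. Two foragers that split rewards have Nash equilibria of three types: both stay, both explore at a common rate, or one does each. They conjecture that other graphs behave in the same way, with the rates rescaled by the time that discovery takes.

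A line, however, has only one route to each site, so there is no shortcut to learn. Here we ask what a landscape can do to the same learner once routes can be revised. We first show that, without such revision, discovery is nearly monotone in the rate below 1/2. We then construct planar mazes in which success and failure alternate any number of times. Finally, allowing sites of large degree, we show that the law of the discovery time is essentially arbitrary, and we characterize the resulting games.

## Model

### A learner on a graph

A *landscape* is a finite connected graph with a home site $0$ of reward $r(0)=1$ and a far site $f$ of reward $r(f)=R>2$, at distance $d\ge2$. All other sites are empty. A *maze* is a landscape that is a subgraph of $\mathbb Z^2$. The discount factor is $\gamma$, and the horizon is $T=1/(1-\gamma)$.

The forager starts at home with $Q(0)=T$ and $Q=0$ elsewhere. Let $n(s)$ consist of $s$ and its neighbors. On arriving at $s\ne f$ the forager sets
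$$Q(s)\leftarrow\max\Big\{r(s)T,\ \gamma\max_{s'\in n(s)}Q(s')\Big\}.$$
At the time $\tau$ of its first visit to $f$ it sets $Q(f)=RT$, or $RT/2$ if it shares the site. With probability $1-\varepsilon$ a step is *greedy*, to a site of highest value in $n(s)$, with ties broken uniformly. Otherwise it is *exploratory*, to a uniformly chosen neighbor.

We always work in the high-discount regime $\gamma^DR/2>1$, where $D$ is the length of the longest self-avoiding path. On a line these are the movement rule and the regime of Wolfe and Plotkin. We let the value of home be updated after discovery, which does not affect movement on a line.

For comparison, a *navigator* knows the way home from the start. Before discovery its greedy step goes to a uniformly chosen neighbor closer to home, or stays at home.

### Two competing foragers

Let $\pi(\varepsilon)$ be a lone forager's expected discounted reward. Two foragers move independently (*Methods*) and split the reward at a shared site. As Wolfe and Plotkin observe, the payoff to rate $\varepsilon$ against $\varepsilon'$ is then
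$$\pi(\varepsilon,\varepsilon')=\pi(\varepsilon)-\mathcal C(\varepsilon,\varepsilon'),\qquad \mathcal C(\varepsilon,\varepsilon')=\frac12\sum_{t\ge0}\gamma^t\sum_{s\in\{0,f\}}r(s)\,\mathbb P_\varepsilon(s_t=s)\,\mathbb P_{\varepsilon'}(s_t=s).\tag{1}$$

## Results

### Without shortcuts to learn, discovery is nearly monotone at rates below one half

The quantity $p(\varepsilon)=\mathbb E\gamma^\tau$ is the probability of discovery within a geometrically distributed foraging period. For a navigator on any landscape, and for the learner on any tree,
$$\frac{p(\varepsilon')}{1-p(\varepsilon')}\ \ge\ \frac{1-2\varepsilon'}{1-\varepsilon'}\left(\frac{\varepsilon'}{\varepsilon}\right)^{d}\frac{p(\varepsilon)}{1-p(\varepsilon)}\qquad\text{for }0<\varepsilon<\varepsilon'<\tfrac12\tag{2}$$
(*SI Appendix*, Theorem 1). So if one rate succeeds with probability tending to one along a sequence of landscapes, every higher rate below 1/2 does too.

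### In a maze, success and failure can alternate any number of times

For the learner this conclusion fails in the plane. Every rate in $(0,1/2)$ has a neighborhood in which we may prescribe any finite union of intervals as the successful rates. In suitable large mazes, rates inside these intervals find the reward by time $T^{1-\eta}$, and the other rates in the neighborhood need at least $T^{1+\eta}$, for some $\eta>0$ and with probability tending to one (Theorem 2). The reward curve can therefore have any number of peaks, and the game any number of locally stable equilibria.

```
                +--------- C ---------+
home --- near hub -------- A -------- v
                +---- B1 ---- u - B2 -+
                              +---- S ---- far hub --- f
```
**Figure 1. One module of the maze.** Corridors $A$ and $B=B_1\cup B_2$ have equal length, and $C$ is slightly shorter. Dead ends make $B$ harder to explore than $A$, and $C$ harder still.

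The intuition is that partial knowledge opens a route and fuller knowledge closes it. A forager that knows $B$ can explore along the easy corridor $A$ to $v$, and its greedy steps toward home then carry it down $B_2$ to the turning for the reward. Once it learns the shortcut $C$, the greedy steps on $B_2$ reverse. The forager thus succeeds only if it finds the food before it finds the shortcut, and a slightly higher rate can reverse the order of these events.

### A landscape can set the hazard of discovery at each rate and time

When sites may have many neighbors, the restriction to a neighborhood disappears. Take any continuous $h\ge0$ with compact support in $(0,1)\times(0,\infty)$. There are landscapes with $d=5$ in which $\tau/T$ has approximately the hazard $h(\varepsilon,\cdot)$, simultaneously for all $\varepsilon\in[0,1]$ (Theorem 3). In particular, on any compact interval of rates in $(0,1)$, every continuous curve between $1/(1+\varepsilon)$ and $R/(1+\varepsilon)$ is a uniform limit of reward curves $\pi(\varepsilon)/T$.

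The landscape does this by reading the forager's memory. The set of visited sites records how much the forager explores and how long it has searched. Greedy steps enter only visited sites, so they can steer the forager according to that record.

### Two foragers can play any stable potential game, and no other

Call a symmetric game with payoff matrix $G$ a *stable potential game* if
$$G_{ij}=u_i+v_j-K_{ij}\quad\text{with $K$ symmetric and positive semidefinite.}\tag{3}$$
Equation (1) gives this form to every foraging game. We prove that there is no further restriction. For any $R>2$, every game (3) is played on some landscape, up to an arbitrarily small error, a positive scale factor, and terms depending only on the opponent (Theorem 4). Its strict equilibria become exact Nash equilibria, even against deviations to any rate in $[0,1]$.

It follows that some landscapes have arbitrarily many pure Nash equilibria, none of which is of the three types found on the line. Two properties do hold on every landscape: a pure Nash equilibrium exists, and at most one is symmetric.

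## Discussion

On a line, a TD learner and a biased random walk are the same process. Equation (2) and Theorem 2 show how far apart they are once there are loops.

It is well known that undirected exploration can be exponentially slow (Koenig and Simmons 1996). Dann et al. (2022) bound the performance of ε-greedy learners and show how intermediate rewards can distract them. Our landscapes have no intermediate rewards, and we prescribe the dependence on the rate itself.

Non-monotonic responses to a bias are also familiar for walks without memory. Traps slow a strongly biased walk (Lyons et al. 1996), and Deijfen and Häggström (2010) construct a planar environment with the opposite behavior. Our navigator is a walk of the kind studied by Skarpalezos et al. (2013). By (2), no arrangement of traps makes a navigator behave as in Theorem 2.

A harmful shortcut recalls Braess's paradox, including its informational version (Acemoglu et al. 2018) and its recent observation in ants (Das Bairagya et al. 2026). Those effects require congestion, whereas ours arises for a lone forager. That sharing yields a potential is due to Rosenthal (1973). Monderer and Shapley (1996) prove a converse when resources can be designed freely, and stable games are studied by Hofbauer and Sandholm (2009). Our converse uses only two resources and one behavioral parameter.

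Our landscapes are designed, and we do not claim that they are typical. The maze horizons are exponential in the maze size. Theorems 3 and 4 use large degrees, and the rates that realize a given game lie close together. We rely on the full-overwrite update of the original model, and we do not settle the conjecture for unobstructed lattices. The results do show that a general theory of the best exploration rate needs assumptions about the routes a forager can learn.

## Methods

### Values as learned distances

Statements about the time before discovery refer to a forager that ignores the reward at $f$. It agrees with the actual forager up to time $\tau$. Write $Q(s)=\gamma^{\ell(s)}T$, with $\ell=\infty$ at unvisited sites, and call $\ell(s)$ the *label* of $s$. Away from home the update is $\ell(s)\leftarrow1+\min_{n(s)}\ell$, as in real-time search (Korf 1990). We use four facts.

- **(L1)** Labels never increase, and each visited site other than home has a neighbor with a smaller label.
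- **(L2)** A finite label $\ell(s)$ is the length of a self-avoiding path of visited sites from home to $s$.
- **(L3)** The label of the occupied site rises by at most one at any step. It falls by at least one at a greedy step taken away from home.
- **(L4)** If the sites $s_0,\dots,s_j$ of a path are visited in order, not necessarily consecutively, then afterwards $\ell(s_j)\le\ell_0+j$, where $\ell_0$ is the label of $s_0$ at its visit.

The two parts of (L1) follow together by induction on time, and (L3) and (L4) follow from the update. For (L2), trace each label back to the label from which it was computed. The labels in this sequence decrease as we go back in time, while those of any one site cannot, so no site repeats.

By the same argument, values inherited from $f$ are at least $\gamma^DRT/2>T$, and so exceed all earlier values. After discovery the forager therefore moves as a fresh learner whose home is $f$, whether or not it shared the reward. This is why two foragers move independently.

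An *excursion* runs from one time at home to the next, so staying is an excursion of length one. Put
$$x=(1-\varepsilon)/\varepsilon .$$
By (L3), the current label is dominated by a walk on $\{0,1,\dots\}$ that moves up with probability $\varepsilon$ and otherwise moves down or stays at $0$. This gives a fifth fact.

- **(L5)** For $\varepsilon<1/2$, the label at any given time is at least $k$ with probability at most $x^{-k}$. Whatever the landscape and the past, an excursion's length has mean at most $(1-\varepsilon)/(1-2\varepsilon)$ and a uniformly exponential tail.

### Crossing a corridor

An *alcove* is an empty site of degree one. By (L1), no greedy step enters it. A *corridor* is a path $s_0,\dots,s_L$ whose interior sites are empty and have no other neighbors except alcoves. If its interior degrees are $k_1,\dots,k_{L-1}$, its *cost* is
$$H=\sum_i\omega_{k_i}(x),\qquad\omega_k(x)=\log(1+kx).$$
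A *crossing* is a passage through it from $s_0$ to $s_L$ without a return to $s_0$. A *climb* is a crossing during which the greedy step always points backward.

Ignore visits to alcoves. When the greedy step at $s_i$ points backward, the odds of moving backward rather than forward are $1+k_ix$, and otherwise they are smaller. Comparison with gambler's ruin shows that, starting from $s_1$ and whatever the labels,
$$\mathbb P(\text{climb})\le g\le\mathbb P(\text{crossing}),\qquad g=\Big(\sum_{j=0}^{L-1}\prod_{i=1}^j(1+k_ix)\Big)^{-1}\in\big[e^{-H}/L,\ e^{-H}\big].\tag{4}$$

Consider a crossing that begins with end labels $\ell_0$ and $\ell_L$. If a greedy step at $s_j$ can point forward, then (L1) forces the labels to decrease all the way to $s_L$. With (L4), this gives $\ell_L+L-j\le\ell(s_j)\le\ell_0+j$. Hence
$$\text{the crossing begins with a climb of length }\ \min\big\{L,\ \lfloor(L+\ell_L-\ell_0)/2\rfloor\big\},\tag{5}$$
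whenever this number is positive.

# SI Appendix

## S1. Discovery without shortcuts

**Theorem 1.** *Inequality (2) holds for a navigator on any landscape, and for the learner on any tree.*

*Proof.* On a tree, finite labels are true distances by (L2), so the learner is a navigator. Let $\tau_0\ge1$ be the end of the first excursion, and put
$$q=\mathbb E[\gamma^\tau;\tau<\tau_0],\qquad m=\mathbb E\sum_{t<\min(\tau,\tau_0)}\gamma^t .$$
Then $\mathbb E[\gamma^{\tau_0};\tau_0<\tau]=1-q-m/T$. Renewal gives $p=q+(1-q-m/T)p$, so $p/(1-p)=Tq/m$. The argument for (L5), applied to the distance from home, gives $1\le m\le(1-\varepsilon)/(1-2\varepsilon)$.

A sequence of moves contributing to $q$, with $i$ exploratory and $j$ greedy steps, has $i-j\ge d$. Its weight is a constant times $\varepsilon^{i-j}[\varepsilon(1-\varepsilon)]^j$. Since $\varepsilon(1-\varepsilon)$ increases on $[0,1/2]$, we have $q(\varepsilon')\ge(\varepsilon'/\varepsilon)^dq(\varepsilon)$, and (2) follows. ∎

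## S2. Prescribing the successful rates in a maze

A pair of rates is *locally stable* if neither forager gains by a small change of its own rate.

**Theorem 2.** *Let $R>2$ and $0<\varepsilon_0<1/2$. There are $\theta>0$ and an open interval $J\subset(0,1/2)$ containing $\varepsilon_0$ with the following property. Let $U\subset J$ be a union of $m\ge1$ disjoint closed intervals of positive length. There are mazes with $O(n)$ sites and horizons $T=e^{\theta n}$ such that, as $n\to\infty$, for each fixed $\varepsilon\in J$ and some $\eta=\eta(\varepsilon)>0$:*

1. *if $\varepsilon$ is interior to $U$, then $\mathbb P(\tau\le T^{1-\eta})\to1$ and $\pi(\varepsilon)/T\to R(1-\varepsilon)$;*
2. *if $\varepsilon\notin U$, then $\mathbb P(\tau\ge T^{1+\eta})\to1$ and $\pi(\varepsilon)/T\to1-\varepsilon$.*

*For large $n$, the reward curve has at least $m$ local maxima in $J$, and at least $m$ pairs $(\varepsilon,0)$ with $\varepsilon\in J$ are locally stable.*

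*Proof.* We compare exponential waiting times, in the manner of Freidlin and Wentzell (1984).

**Parameters.** Let $x_0$ correspond to $\varepsilon_0$. Define $\rho_*\in(0,1)$ by $(1-\rho_*)\omega_2+\rho_*\omega_4=\omega_3$ at $x_0$. Since $x\omega_k'=1-e^{-\omega_k}$ is strictly concave in $\omega_k$, this mixture has a smaller derivative than $\omega_3$ at $x_0$. For $0<\rho_A<\rho_B<\rho_*$ put
$$a=(1-\rho_A)\omega_2+\rho_A\omega_4,\qquad b=(1-\rho_B)\omega_2+\rho_B\omega_4,\qquad\lambda=\frac{\omega_3(x_0)-a(x_0)}{2\omega_3(x_0)} .$$
The function $\Delta=(\omega_3-a)/2-\lambda\omega_3$ vanishes at $x_0$. Taking $\rho_A$ close to $\rho_*$ makes $\lambda$ small and $\Delta'(x_0)>0$.

For $0<\zeta<\min(\lambda,1/4)$ put
$$c=(1-2\zeta)\omega_3,\qquad\sigma=(\lambda-\zeta)\omega_3,\qquad\theta=a(x_0)+\sigma(x_0).$$
Then $(a+c)/2-(a+\sigma)=\Delta$. Fix $\zeta$ so small that, at $x_0$,
$$a<b<c,\qquad\kappa:=\min\{(1-\zeta)b-a,\ \zeta(b-a)\}>0,\qquad\frac{a+b}2<a+\sigma,\qquad\theta<a+\sigma+\kappa.\tag{S1}$$

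A module (Fig. 1) has the following corridors, with lengths and costs given in units of $n$. The costs are obtained by spreading sites of degrees 2, 3 and 4 evenly in the stated proportions.

| Corridor | $A$ | $B_1$ | $B_2$ | $C$ | $S$ |
|---|---|---|---|---|---|
| Length | $1$ | $1-\zeta$ | $\zeta$ | $1-2\zeta$ | $\lambda-\zeta$ |
| Cost | $a$ | $(1-\zeta)b$ | $\zeta b$ | $c$ | $\sigma$ |

We use one module for each interval of $U$, written $[x_-,x_+]$ in the variable $x$. Change a small, evenly spread fraction of the sites of $S$ from degree 3 to degree 2 or 4, so that $a+\sigma=\theta$ at $x_+$. Then do the same in $C$, so that $(a+c)/2=a+\sigma$ at $x_-$.

These changes are $O(|J|)$ in the $C^1$ norm. So for $J$ small enough, independently of $U$, the inequalities (S1) hold throughout $J$ in every module, and
$$a+\sigma-\theta\ \text{ has the sign of }x-x_+,\qquad\frac{a+c}2-(a+\sigma)\ \text{ has the sign of }x-x_-.\tag{S2}$$
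We also take $J$ small enough that $a+\sigma$ and $(a+c)/2$ stay below $\theta+1/2$.

**Embedding.** The hubs are vertical paths of bounded length in columns $0$ and $3w$, where $w$ is a sufficiently small multiple of $n$. Put each $u$ in column $w$ and each $v$ in column $2w$. Give each module horizontal lanes of bounded height, in the order $C,A,B,S$. Fold each corridor a bounded number of times within its lane to obtain its length, keeping its runs three rows apart to leave room for alcoves. Lengths and costs are then correct to $O(1)$.

Join home to the near hub, and $f$ to the far hub, by corridors of length $\lceil\sqrt n\rceil$ without alcoves. Since $D=O(n)$, the high-discount condition holds for large $n$.

**Two estimates.** Fix $\varepsilon\in J$ and a small $\eta>0$. Below, costs and labels are in units of $n$ and are correct to $o(1)$. All assertions hold with probability tending to one. By (L5), no excursion beginning before time $e^{(\theta+1)n}$ lasts more than $n^2$ steps. Within that period we have the following.

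- **(E1)** No excursion beginning before $e^{(k-\eta)n}$ contains a given succession of at most three climbs of total cost at least $k$. Indeed, (4) and a union bound over starting times give probability at most $e^{(k-\eta)n}n^6e^{-kn+o(n)}$.
- **(E2)** Suppose each site of a path can be reached from home along boundedly many corridors of total cost at most $k$. Then the sites of the path are visited in order by time $e^{(k+\eta)n}$. Indeed, by (4) each excursion visits the next required site with conditional probability at least $e^{-kn-o(n)}$, and there are $O(n)$ sites.

By (E2) and (L4), the near hub receives labels $o(1)$ in subexponential time. By (L5), this precedes any visit to a junction $u$ or $v$.

By (L2), we always have $\ell(u)\ge1-\zeta$. Also, either $\ell(v)\ge1$ or $\ell(v)=1-2\zeta$. In the second case we say that the shortcut is *learned*, which requires every site of $C$ to have been visited.

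**The cost of reaching a junction.** Consider a passage from the near hub to $u$ that touches neither hub on the way. It begins by crossing $B_1$, $C$ or $A$. By (5) it contains the following climbs.

| First crossing | Climbs | Cost |
|---|---|---|
| $B_1$ | all of $B_1$ | $(1-\zeta)b\ge a+\kappa$ |
| $C$ | all of $C$ | $c\ge a+\kappa$ |
| $A$, shortcut not learned | all of $A$ | $a$ |
| $A$, shortcut learned | a fraction $1-\zeta$ of $A$, later all of $B_2$ | $a+\zeta(b-a)\ge a+\kappa$ |

So reaching $u$ costs at least $a$, and at least $a+\kappa$ once the shortcut is learned. The first three rows also show that such a passage to $v$ costs at least $a$ while the shortcut is not learned.

**Failure.** Let $\varepsilon\notin U$. The first visit to the far hub requires a passage to $u$ in some module, followed by a crossing of $S$. This crossing is a climb, because the far hub has infinite labels.

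If that module has $x>x_+$, the total cost is at least $a+\sigma>\theta$. Suppose instead that $x<x_-$. Every site of $C$ can be reached at cost at most $(a+c)/2$, either directly or through $A$ and $v$. By (E2) and (L4), the shortcut is learned by time $e^{((a+c)/2+\eta)n}$. By (S2) and (E1), the far hub is not first reached through this module before then. Afterwards the cost is at least $a+\sigma+\kappa>\theta$.

In both cases, (E1) excludes a first visit through this module before $e^{(\theta+\eta)n}$. Hence $\tau\ge e^{(\theta+\eta)n}$.

**Success.** Let $x_-<x<x_+$ in some module. Let $z$ be the site of its corridor $C$ at cost $(a+c)/2$ from the near hub. The shortcut is not learned before $z$ is visited.

The first visit to $z$ ends either a climb of cost $(a+c)/2$ from the near hub, or a climb of cost $(c-a)/2$ from $v$. In the second case the same excursion has earlier made climbs of cost at least $a$. To see this, apply the table to $v$ if the excursion has avoided the far hub. Otherwise apply it to the junction $u$ through which the excursion first reached that hub. By (E1), $z$ is therefore unvisited until $e^{((a+c)/2-\eta)n}$, and $\ell(v)\ge1$ until then.

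Every site of $B$ can be reached at cost at most $(a+b)/2$, directly or through $A$. So by time $e^{((a+b)/2+\eta)n}$, the site of $B_2$ at distance $j$ from $v$ has label at most $1-j$. By (L1), its greedy step can point toward $v$ only if its label is at least $\ell(v)+j\ge1+j$. Thus the greedy steps on $B_2$ point toward $u$, except on its first $o(n)$ sites. Gambler's ruin then gives probability $e^{-o(n)}$ of crossing $B_2$ from $v$.

Between these two times, each excursion follows $A$, $B_2$ and $S$ to $f$ with conditional probability at least $e^{-(a+\sigma)n-o(n)}$. By (S1) and (S2),
$$\frac{a+b}2<a+\sigma<\min\Big\{\frac{a+c}2,\ \theta\Big\}.$$
For small $\eta$ it follows that $\tau\le e^{(a+\sigma+\eta)n}\le e^{(\theta-\eta)n}$.

**Payoffs.** Near home, and near $f$ after discovery, the forager moves as the biased walk on a half-line. This walk is aperiodic and has stationary probability $1-\varepsilon$ at its endpoint. By (L5) the distance from the endpoint is tight, uniformly in time and in $n$. So the probability of occupying the endpoint tends to $1-\varepsilon$ as $n$ and the time spent in that phase grow. This gives both limits of $\pi(\varepsilon)/T$. The corresponding limits of $\pi(\varepsilon,0)/T$ are $R(1-\varepsilon)$ and $(1-\varepsilon)/2$.

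Choose $m$ successful rates separated and flanked by failing rates. Since $R(1-\varepsilon)>1$, the continuous functions $\pi(\cdot)$ and $\pi(\cdot,0)$ each have at least $m$ local maxima for large $n$.

Finally, the forager that stays does not gain by a small deviation, by the argument of Wolfe and Plotkin's Theorem 1. A rate $\varepsilon'$ loses at least $\gamma\varepsilon'/2$ of the near reward. It gains $O(\varepsilon'^2)$, because discovery needs at least two exploratory steps. ∎

Some restriction to a window of rates is necessary in a maze. For rates below 1/2, (L5) gives $\mathbb P_\varepsilon(\tau\le t)\le t\,x^{-d}$. Each excursion follows a shortest path to $f$ with probability at least $(\varepsilon'/4)^d$, so $\mathbb E_{\varepsilon'}\tau\le(4/\varepsilon')^d/(1-2\varepsilon')$. A rate $\varepsilon'\in(8\varepsilon,1/2)$ is therefore exponentially faster than $\varepsilon$ as $d\to\infty$.

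## S3. Prescribing the law of the discovery time

**Theorem 3.** *Let $R>2$ and $\bar\varepsilon<1$. Let $h\ge0$ be continuous with compact support in $(0,1)\times(0,\infty)$, and put $F_\varepsilon(y)=1-\exp\big(-\int_0^yh(\varepsilon,y')\,dy'\big)$. There is a sequence of landscapes with $d=5$, and horizons $T\to\infty$, such that*
$$\mathbb P_\varepsilon(\tau\le yT)\to F_\varepsilon(y)$$
*uniformly for $\varepsilon\in[0,1]$ and bounded $y$. Moreover, uniformly for $\varepsilon\le\bar\varepsilon$,*
$$\frac1T\sum_t\gamma^t\left(\Big|\mathbb P_\varepsilon(s_t=0)-\frac{1-F_\varepsilon(t/T)}{1+\varepsilon}\Big|+\Big|\mathbb P_\varepsilon(s_t=f)-\frac{F_\varepsilon(t/T)}{1+\varepsilon}\Big|\right)\to0.\tag{S3}$$

*Proof.* Enlarge $\bar\varepsilon$ so that $h=0$ for $\varepsilon\ge\bar\varepsilon$. Choose $L$ so large that the rate solving $(1+3x)(1+2x)^{L-1}=2$ exceeds $\bar\varepsilon$, and fix $\hat\varepsilon<1$ above that rate. Until the last step we take $\varepsilon\le\hat\varepsilon$, and all estimates are uniform in this range.

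**Construction.** Let $\delta$ be small, let $M$ be large, and put $T=M/\delta$. A *funnel* is a site with $\lceil\delta^{-2}\rceil$ alcoves.

- Home and $f$ each have $M$ alcoves.
- A funnel $W_1$ is adjacent to home. A funnel $W_2$ is joined to home through one site of degree two.
- A *switch* of type $(m,\alpha)$, with $m\ge5$, is a funnel adjacent to two new sites, its *keys*. One key, the *closer*, is also adjacent to $W_1$. The other, the *opener*, is also adjacent to $W_2$. Each key is joined to home by its own *clock*, a corridor with $m$ interior sites of degree $\lceil(\alpha\delta)^{-1/m}\rceil$.
- A *chain* consists of $n$ switches of type $(5,\alpha)$ and one of type $(5+j,\alpha')$. Home is joined to the first funnel through four sites of degree two. Each opener but the last is joined to the next funnel through one site of degree two. The last opener is joined to $f$ through an *exit* site of degree $\lceil1/(\lambda\delta)\rceil$.

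There are finitely many chains, with common $n,j$ and individual positive $\alpha,\alpha',\lambda$. Closers are at distance 2 from home and openers at distance 3. The site preceding each funnel of a chain is at distance 4, and $d=5$.

**The limit $M\to\infty$.** A *trial* is an excursion whose first step goes to a neighbor other than an alcove. By (L2) and (L3), a bounded number of consecutive greedy steps ends it. Its mean duration is therefore bounded independently of $\delta$, $M$ and the past.

Between trials the forager moves between home and its alcoves. This two-state chain mixes geometrically and occupies home with probability $1/(1+\varepsilon)$. So as $M\to\infty$, trials take negligible time. On the time scale $T$, the trials along the different edges become independent Poisson processes of rate $w/\delta$, where $w=\varepsilon/(1+\varepsilon)$.

The same description holds around $f$ after discovery. Hence (S3) will follow from the convergence of the law of $\tau/T$.

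**The limit $\delta\to0$.** An exploratory step from a funnel to a site other than an alcove has probability $O(\delta^2)$ per trial. There are $O(1/\delta)$ trials in a bounded time, so we may assume that no such step occurs. With probability tending to one, $W_1$ and $W_2$ receive the labels 1 and 2 before any key is visited. From then on, a visited closer has label 2 and a visited opener has label 3.

Greedy steps never enter unvisited sites. So the site following an opener cannot be visited before the opener, and a key can first be entered only along its clock. By (4), a trial into that clock succeeds with probability $(1+o(1))\alpha\delta x^{-m}$. In the limit the keys are first visited at independent exponential times, with rates $\alpha wx^{-m}$.

Call a switch *open* if its opener has been visited and its closer has not. The greedy step from its funnel goes to the closer if that has been visited, to the opener if the switch is open, and otherwise backward. Call a chain open if all its switches are open.

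Consider a trial that enters an open chain. Each opener has degree four, and its greedy step goes to $W_2$, from which the forager returns home. A step from the opener into its funnel or its clock is followed by a return to the opener with probability $1-o(1)$, so these two neighbors act as alcoves. Apply (4) to the entrance, to each of the $n$ links, and to the exit. The trial reaches $f$ with probability $\lambda\delta g_n(x)+o(\delta)$, where
$$\frac1{g_n(x)}=\Big(\sum_{i=0}^4(1+2x)^i\Big)\,\big[1+(1+4x)(2+2x)\big]^n\,x(1+4x).$$

Every other trial reaches $f$ with probability $o(\delta)$. A trial into a chain that is not open cannot pass its first switch that is not open. A trial toward $W_1$ or $W_2$ returns home. A trial into a clock must pass the first clock site, which has probability $o(1)$, and later an exit, which has conditional probability $O(\delta)$.

In the limit, then, conditionally on the times of the keys, each chain produces discovery at rate $\lambda wg_n$ while it is open. Replace every chain by $N$ copies with $\lambda/N$ in place of $\lambda$. As $N\to\infty$, the law of large numbers replaces the indicator of being open by its probability. The hazard of $\tau/T$ at time $y$ becomes
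$$wg_n\sum_{\text{chains}}\lambda\,\phi(\alpha ywx^{-5})^n\,\phi(\alpha'ywx^{-5-j}),\qquad\phi(z)=e^{-z}(1-e^{-z}).\tag{S4}$$

**Approximating $h$.** The coordinates $\rho=\log(ywx^{-5})$ and $\xi=-\log x$ identify $(0,1)\times(0,\infty)$ with $\mathbb R^2$. The function $\psi(z)=\phi(e^z\log2)$ is integrable, vanishes at infinity, and has its unique maximum at $0$. As $\alpha,\alpha',\lambda$ vary, the summands in (S4) range over all positive multiples of translates of
$$\psi(\rho)^n\,\psi(\rho+j\xi).$$
Let $k_{n,j}$ be this function normalized to have integral one. It is the density of $(Z_n,(Z-Z_n)/j)$, where $Z_n$ and $Z$ are independent with densities proportional to $\psi^n$ and $\psi$.

The factor $V_n=wg_n$ is a positive continuous function of $\xi$ alone, bounded for $\varepsilon\le\hat\varepsilon$. The function $h/V_n$ is continuous with compact support. Hence, uniformly,
$$V_n\cdot\big((h/V_n)*k_{n,j}\big)\ \xrightarrow{\,j\to\infty\,}\ \mathbb E\,h(\rho-Z_n,\xi)\ \xrightarrow{\,n\to\infty\,}\ h .$$
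Since $k_{n,j}$ is uniformly continuous, Riemann sums approximate the convolution uniformly, and they give hazards of the form (S4). We obtain any desired accuracy by choosing $n$, $j$, the Riemann sum, $N$, $\delta$ and $M$, in that order.

**Rates near one.** Attach $\lceil\sqrt M\rceil$ *traps* to home. Each is a tree of depth $\lceil\sqrt M\rceil$ that branches in two at every $L$th level. The depth of a forager in a trap is a birth–death chain, whose backward odds over one period multiply to $(1+3x)(1+2x)^{L-1}/2$. There are three cases.

- If $\varepsilon\le\bar\varepsilon$, the drift is toward home and visits have bounded mean length. Only a fraction $O(M^{-1/2})$ of steps from home enter a trap, so none of the preceding limits changes.
- If $\bar\varepsilon<\varepsilon\le\hat\varepsilon$, replacing trap visits by alcove visits can only hasten discovery. Since $h=0$ at these rates, $\mathbb P(\tau\le yT)$ still tends to zero.
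- If $\varepsilon>\hat\varepsilon$, the drift is uniformly outward. With probability bounded below, a visit lasts $e^{c\sqrt M}\gg T$ steps, for some $c>0$. Traps outnumber the edges that begin trials by a factor of order $\sqrt M$. So with probability tending to one, such a visit precedes the first trial, and again $\mathbb P(\tau\le yT)\to0$.

Finally, $D=O(\sqrt M)=o(T)$, so the high-discount condition holds. ∎

To obtain the reward curves stated in the main text, take $h=-\log(1-q(\varepsilon))\,h_0(y)$. Here $q$ is continuous with values in $[0,1)$ and compact support in $(0,1)$, and $h_0$ is a continuous probability density supported in a short interval just above zero. As that interval approaches zero, (S3) gives $\pi(\varepsilon)/T\to[1+(R-1)q(\varepsilon)]/(1+\varepsilon)$. Curves that touch the upper boundary are limits of these.

## S4. The games that two foragers can play

Fix $R>2$. Call an $m\times m$ matrix $G$ *realizable* if for each $\eta>0$ there are a landscape, a horizon, distinct rates $\varepsilon_1,\dots,\varepsilon_m$, and constants $c>0$ and $k_j$ such that
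$$|c\,\pi(\varepsilon_i,\varepsilon_j)+k_j-G_{ij}|<\eta\qquad\text{for all }i,j .$$
All Nash equilibria below are pure.

**Theorem 4.** *A matrix $G$ is realizable if and only if it has the form (3). In that case the realization can be chosen, with disjoint closed intervals $I_i\subset(0,1)$ around the rates $\varepsilon_i$, so that in the foraging game on $[0,1]^2$:*

1. *$I_i\times I_j$ contains a Nash equilibrium whenever $(i,j)$ is a strict Nash equilibrium of $G$;*
2. *every Nash equilibrium lies in $I_i\times I_j$ for some Nash equilibrium $(i,j)$ of $G$.*

*Proof.* The kernel $\mathcal C$ in (1) is an inner product of occupancy sequences, so every matrix $c\,\pi(\varepsilon_i,\varepsilon_j)+k_j$ has the form (3). A matrix has this form exactly when its bilinear form is symmetric and negative semidefinite on vectors with sum zero. That condition is closed, which proves necessity.

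**The limiting game.** For sufficiency, choose $\varepsilon_0\in(0,1)$ such that $\beta=1/(1+\varepsilon_0)$ satisfies $R\beta>2$. Write $\langle F,H\rangle=\int_0^\infty e^{-y}F(y)H(y)\,dy$. Consider rates tending to $\varepsilon_0$, with limiting discovery laws $F$ and $H$. By (1) and (S3), the payoff divided by $T$ tends to
$$P(F,H)=\Big\langle\beta(1-F),\,1-\tfrac\beta2(1-H)\Big\rangle+\Big\langle R\beta F,\,1-\tfrac\beta2H\Big\rangle=P(0,H)+\langle F,\mu-\nu H\rangle,$$
where $\mu=\beta(R-1+\beta/2)$ and $\nu=\beta^2(R+1)/2$. Note that $\mu-\nu=\beta(R-1-R\beta/2)>0$.

Choose a smooth nondecreasing $F_0$ that vanishes near zero, is eventually a constant less than one, and satisfies $R\beta\langle F_0,1\rangle>2$. Fix a compact interval on which $F_0'>0$. The smooth functions supported there form an infinite-dimensional space, so we can choose $g_0,\dots,g_m$ among them with
$$\langle g_0,\mu-\nu F_0\rangle=1,\qquad\langle g_i,\mu-\nu F_0\rangle=0,\qquad\nu\langle g_i,g_j\rangle=K_{ij}\qquad(i,j\ge1).$$
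For small $\lambda>0$, the function $F_i=F_0+\lambda g_i+\lambda^2u_ig_0$ has a continuous, nonnegative, compactly supported hazard $h_i=F_i'/(1-F_i)$. It also satisfies $R\beta\langle F_i,1\rangle>2$, and
$$P(F_i,F_j)=P(F_0,F_j)+\lambda^2(u_i-K_{ij})+O(\lambda^3).$$
Fix $\lambda$ so small that the error divided by $\lambda^2$ is below $\eta/2$, and that every strict inequality within a column of $G$ is preserved.

Take disjoint intervals $I_i$ near $\varepsilon_0$, and continuous functions $0\le\chi_i\le1$ supported in them with $\chi_i(\varepsilon_i)=1$. Apply Theorem 3 to $h=\sum_i\chi_i(\varepsilon)h_i(y)$. Let the intervals shrink to $\varepsilon_0$ and the error in that theorem tend to zero. Then
$$\pi(\varepsilon,\varepsilon')/T=P(F_\varepsilon,F_{\varepsilon'})+o(1)$$
uniformly for rates in these intervals. This proves that $G$ is realizable.

**Equilibria.** Against any opponent, a rate outside the intervals earns at most $(1+o(1))T$. Each $\varepsilon_i$ earns at least $(R\beta\langle F_i,1\rangle/2-o(1))T$. Rates outside the intervals are therefore eventually strictly dominated.

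For $\varepsilon\in I_i$ we have $F_\varepsilon\le F_i$, and so
$$P(F_i,H)-P(F_\varepsilon,H)\ge(\mu-\nu)\langle F_i-F_\varepsilon,1\rangle .$$
Consider a pair in $I_i\times I_j$ at which each rate is a best reply within its own interval. By this inequality, its two discovery laws are within $o(1)$ of $F_i$ and $F_j$ in $L^1(e^{-y}dy)$. The first forager thus earns $(P(F_i,F_j)+o(1))T$, and its best payoff within $I_k$ is $(P(F_k,F_j)+o(1))T$. The corresponding statements hold for the second forager.

Such a pair is therefore eventually a Nash equilibrium if $(i,j)$ is a strict equilibrium of $G$. It is eventually not one if $(i,j)$ is not an equilibrium of $G$, which proves statement 2.

For statement 1 it remains to show that such a pair exists. By (1), a unilateral change of rate changes the deviator's payoff by the same amount as it changes
$$\Phi(\varepsilon,\varepsilon')=\pi(\varepsilon)+\pi(\varepsilon')-\mathcal C(\varepsilon,\varepsilon').$$
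Any maximizer of this continuous function on $I_i\times I_j$ is a pair of the required kind. ∎

For example, let $G_{ij}=-z_i\cdot z_j$, where $z_1,\dots,z_{2k}$ are equally spaced unit vectors in the plane. Its equilibria are the $2k$ antipodal pairs, and all are strict. The resulting landscape has at least $2k$ Nash equilibria, and at every one of its equilibria the foragers explore at different positive rates.

On any landscape, a maximizer of $\Phi$ on $[0,1]^2$ is a Nash equilibrium. If $(\varepsilon,\varepsilon)$ and $(\varepsilon',\varepsilon')$ are both equilibria, adding their best-reply inequalities gives $\mathcal C(\varepsilon,\varepsilon)+\mathcal C(\varepsilon',\varepsilon')\le2\,\mathcal C(\varepsilon,\varepsilon')$. The two occupancy sequences then coincide, and the probability of being home at time 1 gives $\varepsilon=\varepsilon'$.

## References

Acemoglu D, Makhdoumi A, Malekian A, Ozdaglar A (2018). Informational Braess' paradox: the effect of information on traffic congestion. *Operations Research* 66.

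Dann C, Mansour Y, Mohri M, Sekhari A, Sridharan K (2022). Guarantees for epsilon-greedy reinforcement learning with function approximation. *ICML*; arXiv:2206.09421.

Das Bairagya J, Chakraborti U, Annagiri S, Chakraborty S (2026). Braess's paradox in tandem-running ants: when shortest path is not the quickest. arXiv:2603.26226.

Deijfen M, Häggström O (2010). On the speed of biased random walk in translation invariant percolation. *ALEA* 7.

Freidlin MI, Wentzell AD (1984). *Random Perturbations of Dynamical Systems*. Springer.

Hofbauer J, Sandholm WH (2009). Stable games and their dynamics. *Journal of Economic Theory* 144.

Koenig S, Simmons RG (1996). The effect of representation and knowledge on goal-directed exploration with reinforcement-learning algorithms. *Machine Learning* 22.

Korf RE (1990). Real-time heuristic search. *Artificial Intelligence* 42.

Lyons R, Pemantle R, Peres Y (1996). Biased random walks on Galton–Watson trees. *Probability Theory and Related Fields* 106.

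Monderer D, Shapley LS (1996). Potential games. *Games and Economic Behavior* 14.

Rosenthal RW (1973). A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory* 2.

Skarpalezos L, Kittas A, Argyrakis P, Cohen R, Havlin S (2013). Anomalous biased diffusion in networks. *Physical Review E* 88, 012817.

Wolfe JP, Plotkin JB (2026). Competitive exploration in structured environments. arXiv:2610.34643.
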